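# Counterfactual Identifiability of Non-invertible Deep SCMs with Unknown Multi-dimensional Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Structural Causal Models (DSCM) answer counterfactual queries using generation mechanisms fitted to observational data. Nasr-Esfahany and Kıcıman (2023) showed that the answers are identified for mechanisms that are monotonic in a scalar exogenous variable, and not for unrestricted mechanisms with two or more exogenous dimensions. We prove that neither monotonicity nor invertibility is needed in the class of sufficiently wide leaky ReLU networks with parameters outside an explicit null set. The architecture and the exogenous dimension $d$ are unknown, and the exogenous density is unknown and nonparametric. Let the outcome have $m$ coordinates and $p$ continuous parents with full support, where $m+p\ge3$. Counterfactuals are identifiable if $d<m+p$. If $d>m+p$ they are not, even when the mechanism is known. If the exogenous coordinates are independent, identifiability holds for every $d$, even for a scalar outcome.

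**Keywords:** Counterfactual Inference, Identifiability, Non-invertible Mechanisms, Leaky ReLU Networks

## 1 Introduction

A counterfactual query asks how one observed unit would have fared under other circumstances, for instance how a given patient would have responded to another dose. Data show each unit only once. A DSCM fills the gap by learning a generation mechanism and holding its exogenous input fixed while the parents change (Pawlowski et al., 2020). This is justified only if all models that fit the data give the same answer.

Nasr-Esfahany and Kıcıman (2023) prove that they do when the exogenous variable is a scalar and the mechanism is strictly monotonic in it. The exogenous distribution need not be known. In two or more dimensions they construct a counterexample by rotating the exogenous variable for some values of the parents, and they conclude that assumptions on the functional form are needed. Later work has mostly kept the mechanism invertible. This forces each counterfactual to be a deterministic function of the evidence, and it excludes outcomes that have more hidden causes than coordinates.

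In this work, we show that being a generic leaky ReLU network is already a sufficient functional form.

- The data determine the exogenous dimension $d$. They determine all counterfactuals if $d<m+p$, whatever the smooth exogenous density (Theorem 6A).
- With independent exogenous coordinates of unknown densities, they determine all counterfactuals for every $d$ (Theorem 6B). A scalar outcome with two parents is enough.
- Without independence, identifiability fails for every model with $d>m+p$ (Theorem 7).

Thus we remove the scalar, monotonic and bijective assumptions and keep the exogenous distribution unknown. In exchange, both the true and the learned mechanism must be generic networks, and the continuous parents must have full support. Section 6 adds discrete treatments.

## 2 Background

**Notation:** Random variables are written in capitals and their values in lowercase. We write $x_+=\max(x,0)$. A *flat* is an affine subspace. Throughout, $n=d+p$ and $N=m+p$, with $d,m,p\ge1$.

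### 2.1 Generation Mechanisms and Counterfactuals

We consider one node of a Markovian Structural Causal Model (SCM) with known graph (Pearl, 2009):
$$Y=f(U,T),\qquad U\in\mathbb R^d,\quad T\in\mathbb R^p,\quad Y\in\mathbb R^m,$$
where $U$ has density $\rho$ and is independent of the parents $T$. The outcome under $\mathrm{do}(T:=t)$ is $Y_t=f(U,t)$. A counterfactual query asks for the law of $Y_{t^*}$ given $Y_t=y$.

We assume that the support of $T$ is $\mathbb R^p$. For continuous $f$, the observational distribution then determines the law of $Y_t$ for every $t$.

A density is *regular* if it is smooth and strictly positive and all its partial derivatives are integrable. Examples are Gaussian and Student densities, and the convolution of any distribution with a nondegenerate Gaussian. Regular densities tend to zero at infinity.

### 2.2 Network Mechanisms

A *network* takes the input $w=(u,t)\in\mathbb R^n$ and computes
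$$z^1=W^1w+\beta^1,\qquad z^{l+1}=W^{l+1}\sigma(z^l)+\beta^{l+1},\qquad f=z^{L+1}.$$
Here $\sigma(z)=\max(z,\alpha z)$ with $0<\alpha<1$, the depth $L\ge1$ is arbitrary, and every hidden layer has width at least $n+2$. The coordinates $z_a$ of $z^1,\dots,z^L$ are *neurons*. Inputs, neurons and outputs are all *nodes*. The *graph map* is
$$\Phi(u,t)=(f(u,t),t)\in\mathbb R^N.$$

A *pattern* $\epsilon$ assigns a sign to each neuron. The *frozen* network replaces $\sigma$ by multiplication by $1$ or $\alpha$ according to this sign, so its neurons $z_a^\epsilon$ and its outputs are affine in $w$. We may also add an *offset* $h_a$ to the activation of neuron $a$. All frozen nodes are then affine in $(w,h)$.

A *face* is the closure of a nonempty set on which every neuron has a prescribed sign in $\{-,0,+\}$. It is a convex polyhedron. If $S$ is its set of zero neurons, it spans the flat $\{z_a^\epsilon=0,\ a\in S\}$, where $\epsilon$ is any pattern extending the other signs. The signs chosen on $S$ affect neither this flat nor the values of the frozen nodes on it. Faces of dimension $0$, $1$, $n-1$ and $n$ are *vertices*, *edges*, *facets* and *cells*.

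## 3 Related Work

The monotonic theorem of Nasr-Esfahany and Kıcıman (2023) appears earlier in Lu et al. (2020), and is related to Matzkin (2003). It has been extended to triangular mechanisms (Javaloy et al., 2023; Dance and Bloem-Reddy, 2024; Chen and Du, 2025; Tan et al., 2026) and to optimal transport maps from a fixed prior (Ribeiro et al., 2025). Nasr-Esfahany et al. (2023) and Braun et al. (2026) instead use covariates that change the exogenous distribution. These results concern bijective mechanisms. Without bijectivity, Melnychuk et al. (2023) obtain bounds, and De Brouwer (2022) treats categorical hidden variables. Random coefficient models (Beran and Hall, 1992) and the Roy model (Heckman and Honoré, 1990) identify multi-dimensional noise that enters in a prescribed way.

Kivva et al. (2022) identify injective piecewise affine generators with Gaussian mixture priors. Xu et al. (2026) allow degenerate mixtures, and Wu (2026) removes injectivity for mixture priors. We assume no parametric family for the prior, and we allow $d>m$.

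Our proof borrows several tools. The local orthant structure of generic networks is described by Masden (2022). Rolnick and Kording (2020) tell layers apart by the bending of their boundaries, given access to the inputs. We expand integrals over polyhedra by Stokes' formula, as in Barvinok (1992). Gravin et al. (2012) use related formulas to recover a polytope from its moments. Disjoint paths as certificates of generic rank go back to Lindström (1973). The last step of Theorem 6 combines the differentiation argument behind the Darmois–Skitovich theorem (Kagan et al., 1973) with interpolation on hyperplane arrangements (Chung and Yao, 1977).

## 4 Motivation

A scalar outcome can reveal a two-dimensional density. Let $Y_t=U_1+(U_2+t)_+$. In the sense of distributions,
$$\partial_t(\partial_t-i\theta)\,e^{i\theta(x+t)_+}=i\theta\,\delta_0(x+t),\tag{1}$$
and therefore
$$\partial_t(\partial_t-i\theta)\,\mathbb E\,e^{i\theta Y_t}=i\theta\int e^{i\theta u_1}\rho(u_1,-t)\,du_1 .$$
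The left side is observable, so $\rho$ is identified. As the parent varies, it moves the kink across the exogenous space and exposes the density slice by slice.

Here we knew the mechanism. An unknown mechanism has to be recovered from the singularities that its kinks leave in the data, and these can be lost. For example, if $U$ is symmetric, then $|U+t|$ and $\big|U+|t|\big|$ have the same law for every $t$. Yet $Y_1=Y_{-1}$ holds only in the second model. Some non-degeneracy condition is therefore needed.

## 5 Counterfactual Identifiability

**Definition 1** (Counterfactual identifiability). A class of models $(f,\rho)$ is counterfactually identifiable if any two members with the same observational distribution give the same law to $(Y_t,Y_{t^*})$ for all $t,t^*$.

We first define generic networks and show that their low-dimensional faces are visible in the data. We then prove the identifiability theorem and the impossibility result.

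### 5.1 Generic Network Mechanisms

**Definition 2** (Generic network). A network is *generic* if the following hold.

- **(G1)** Freeze any pattern and give offsets to $r\in\{0,1,2\}$ distinct neurons $a_1,\dots,a_r$. Then any $n+r$ nodes have linearly independent gradients in $(w,h)$, provided they include distinct nodes $b_1,\dots,b_r$ with $b_i$ in a later layer than $a_i$.
- **(G2)** In any frozen network, no $n+1$ neurons have a common zero.
- **(G3)** For $k<\min(n,N)$, the images under $\Phi$ of distinct $k$-dimensional faces span distinct flats.

These are finitely many conditions on the parameters. They do not involve $\rho$.

**Lemma 3.** For every architecture and slope $\alpha$, Lebesgue-almost every network is generic.

**Proof.** Each instance of (G1) says that a polynomial in the weights is nonzero, so one example suffices. Join each $a_i$ to $b_i$ by a path through consecutive layers. Join the $n$ inputs to the other $n$ listed nodes, joining a listed input to itself. There are at most $n+2$ paths, so they can be chosen disjoint, except that one may end where another begins. Put weight $1$ on their links and $0$ elsewhere. The gradient matrix is then triangular, with powers of $\alpha$ on its diagonal.

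Now fix weights satisfying (G1) and vary the biases. The constant terms of the frozen neurons are an invertible triangular function of the hidden biases. This gives (G2) almost everywhere.

For (G3), take two different sign prescriptions with zero sets $S_1,S_2$ of size $n-k$. Some neuron $a\notin S_2$ either belongs to $S_1$ or has opposite signs in the two prescriptions. Add $\theta$ to its bias, and adjust the biases of the next layer so that no other node changes under the second pattern. The second image then stays fixed. There are two cases for the first.

- If $a\in S_1$, give $a$ its sign from the second pattern. In terms of the unperturbed network, the first flat is the slice $z_a^\epsilon=-\theta$ of the $(k+1)$-flat defined by $S_1\setminus\{a\}$.
- Otherwise it is the slice $h_a=\pm(1-\alpha)\theta$ of the $(k+1)$-flat defined by $S_1$ in $(w,h_a)$-space.

Since $k+1\le N$, (G1) makes the frozen $\Phi$ injective on either $(k+1)$-flat. Hence the two images coincide for at most one $\theta$, and Fubini's theorem finishes the proof. ∎

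From now on all networks are generic. Let $x$ be a relative interior point of a face $F$ with zero set $S$, so that $\dim F=n-|S|$. Freeze the pattern that extends the signs of $F$ and is negative on $S$. Near $x$, the true network equals the frozen one with offsets $h_a=(1-\alpha)(z_a)_+$ for $a\in S$. In particular,
$$z_a=z_a^\epsilon+\sum_{b\in S\text{ in earlier layers}}\gamma_{ab}\,(z_b)_+ .\tag{2}$$
This system is triangular. So $(z_a)_{a\in S}$, together with a displacement $y$ along $F$, forms a local chart with constant Jacobian determinant. In this chart
$$w=x+y+\sum_{a\in S}z_a\,e_a^{\operatorname{sgn}z_a},\qquad \Phi(w)=\Phi(x+y)+\sum_{a\in S}z_a\,\phi_a^{\operatorname{sgn}z_a}\tag{3}$$
for some vectors $e_a^\pm\in\mathbb R^n$ and $\phi_a^\pm\in\mathbb R^N$. The faces through $x$ are the coordinate orthants of the chart. Thus a vertex has $2n$ edges, in $n$ *opposite* pairs, and two of them lie in a common 2-face exactly when they are not opposite.

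The first-layer gradients span $\mathbb R^n$, so no face contains a line. We use the following standard facts about a line-free polyhedron of positive dimension. It has faces of every lower dimension, its vertex–edge graph is connected, and it equals both the convex hull of its edges and the intersection of its tangent cones at vertices.

Put $\Delta_a=\phi_a^+-\phi_a^-$ and $\Pi_a=\operatorname{span}(\phi_a^+,\phi_a^-)$. Call a vector in $\mathbb R^N$ *vertical* if its $t$-part is zero. Call $a\in S$ *last* if no neuron of $S$ lies in a later layer.

**Lemma 4.**

1. $\Phi$ is injective on every face of dimension at most $N$. No input coordinate is constant on an edge.
2. If $\dim F<N$, then $\Delta_a$ is not in the direction space of $\Phi(F)$.
3. Let $F$ be a vertex. If $a$ is last, its two edges are collinear and $\Delta_a$ is vertical. If $a$ is not last, then $\Delta_a$ is not vertical, and for $p\ge2$ no nonzero vector of $\Pi_a$ is vertical.
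4. If $F$ is a vertex and $m\ge2$, then $\Delta_a\notin\Pi_b$ for $b\ne a$.

**Proof.** Part 1 is (G1) with $r=0$. For the rest, lift the chart directions to $(w,h)$-space. Let $E_a^-$ be $e_a^-$ with no offset, and let $E_a^+$ be $e_a^+$ with the single offset $h_a=1-\alpha$. On $E_a^\pm$, the differential of the frozen $\Phi$ equals $\phi_a^\pm$. The differential of a frozen neuron $b\in S$ equals $1$ if $b=a$ and $0$ otherwise. In each case below, failure of the claim gives a nonzero vector annihilated by nodes to which (G1) applies.

For part 2, suppose $\Delta_a$ is the image of a direction $y$ along $F$. Then $E_a^+-E_a^--y$ is annihilated by $S$ and by all coordinates of $\Phi$. These are at least $n+1$ nodes, and they include an output.

For part 3, if $a$ is last then $(z_a)_+$ occurs nowhere in (2), so $e_a^+=e_a^-$. Otherwise $S$ contains a neuron later than $a$. If $\Delta_a$ were vertical, $E_a^+-E_a^-$ would be annihilated by $S\cup\{t_1\}$. For $p\ge2$, a combination of $E_a^\pm$ with vertical image is annihilated by $(S\setminus\{a\})\cup\{t_1,t_2\}$.

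For part 4, suppose $\Delta_a=\mu\phi_b^++\mu'\phi_b^-$. Then $E_a^+-E_a^--\mu E_b^+-\mu'E_b^-$ is annihilated by $S\setminus\{b\}$, by $t_1$, and by two outputs. This contradicts (G1) with $r=2$. ∎

### 5.2 Recovering Faces from Observational Data

Call a function $\omega(u,t)$ *admissible* if it is smooth and its derivatives of all orders, including order zero, are integrable over $\mathbb R^d\times K$ for every compact $K$.

**Lemma 5.** Let $E\subset\mathbb R^N$ be a flat of dimension $k<\min(n,N)$. For almost every $\zeta$ orthogonal to $E$, the following holds. For every admissible $\omega$ and every $\psi\in C_c^\infty(\mathbb R^N)$, as $s\to\infty$,
$$I(s):=\int_{\mathbb R^n}\omega\,\psi(\Phi)\,e^{is\zeta\cdot\Phi}\,dw=(i/s)^{n-k}\Big(\sum_\lambda C_\lambda e^{is\lambda}+O(1/s)\Big),$$
where the sum is finite. Let $\lambda_0$ be the value of $\zeta$ on $E$. Then $C_{\lambda_0}=0$ unless $E$ is spanned by the image of a $k$-face $F$. In that case
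$$C_{\lambda_0}=c_F(\zeta)\int_F\omega\,\psi(\Phi),\qquad c_F(\zeta)=J_F\prod_{a\in S}\frac{-\zeta\cdot\Delta_a}{(\zeta\cdot\phi_a^+)(\zeta\cdot\phi_a^-)}\ne0,\tag{4}$$
with $J_F>0$ independent of $\zeta$.

**Proof.** Put $\ell=\zeta\cdot\Phi$, and call a face *stationary* if $\ell$ is constant on it. Outside finitely many proper subspaces of $E^\perp$, the vector $\zeta$ has two properties. A face is stationary only if its image has direction space contained in that of $E$. Moreover, $\ell=\lambda_0$ on a face only if its image lies in $E$. A face of dimension greater than $k$ contains a $(k+1)$-face, so by Lemma 4(1) it is not stationary.

Let $q$ be continuous and agree on each cell with a smooth function on $\mathbb R^n$ whose derivatives of all orders are integrable. The function $\omega\,\psi(\Phi)$ is of this kind. By the fundamental theorem of calculus, these derivatives are also integrable over every flat.

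Let $G$ be a non-stationary face, and let $v$ be a vector along $G$ with $\partial_v\ell=1$. The divergence theorem gives
$$\int_Gq\,e^{is\ell}=\frac1{is}\Big(\sum_{G_1}(v\cdot\nu_{G_1})\int_{G_1}q\,e^{is\ell}-\int_G(\partial_vq)\,e^{is\ell}\Big),$$
where $G_1$ runs over the boundary faces of codimension one in $G$, with outer normals $\nu_{G_1}$.

Start from the cells and apply this identity $n-k$ times. We obtain $s^{k-n}$ times a combination of integrals over faces of dimension at least $k$. On the $k$-faces, $q$ has not been differentiated. One more application shows that each non-stationary term is $O(1/s)$. Hence
$$\int q\,e^{is\ell}=(i/s)^{n-k}\Big(\sum_{F\text{ stationary},\ \dim F=k}c_F\,e^{is\ell(F)}\int_Fq+O(1/s)\Big),$$
with constants $c_F$ that do not depend on $q$.

To compute $c_F$, take $q$ to be a product of small bump functions in the chart (3). The integral factorizes. If the bump in $z_a$ equals $1$ at zero, its factor is
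$$\frac is\Big(\frac1{\zeta\cdot\phi_a^+}-\frac1{\zeta\cdot\phi_a^-}\Big)+O(s^{-2}).$$
This gives the formula in (4), which is nonzero for almost every $\zeta$ by Lemma 4(2). By (G3), at most one $k$-face contributes at the frequency $\lambda_0$. ∎

The function $I$ determines the coefficients $C_\lambda$, because a finite exponential sum that tends to zero vanishes identically.

### 5.3 Counterfactual Identifiability with Multi-dimensional Exogenous Variables

**Theorem 6.** Let $m+p\ge3$. Let $f$ and $f'$ be generic networks, possibly of different architectures, with regular exogenous densities $\rho$ on $\mathbb R^d$ and $\rho'$ on $\mathbb R^{d'}$. Suppose that the two models have the same observational distribution. Then $d'=d$. Suppose in addition that one of the following holds:

- **(A)** $d<m+p$.
- **(B)** In both models the exogenous coordinates are independent, and the first hidden layer of $f$ has at least $3d+p$ neurons.

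Then there is an invertible affine map $g$ of $\mathbb R^d$ such that $g(U)$ has density $\rho'$ and
$$f'(g(u),t)=f(u,t)\qquad\text{for all }u,t.$$
Consequently the process $(Y_t)_{t\in\mathbb R^p}$ has the same law in both models, and all counterfactuals agree.

**Proof.** Primes denote objects of the second model.

*Step 1: the low-dimensional faces match.* With $\omega=\rho$, the integral in Lemma 5 is
$$I(s)=\int\mathbb E\big[\psi(Y_t,t)\,e^{is\zeta\cdot(Y_t,t)}\big]\,dt,$$
so it is the same for both models. Let $E$ be the image of a vertex of $f$, and choose $\psi(E)=1$. Then $I(s)$ is $O(s^{-n'})$ but not $o(s^{-n})$. Thus $n'\le n$, and by symmetry $d'=d$.

Next let $E$ be spanned by $\Phi(F)$, where $\dim F=k\le2$. Lemma 5 requires $k<n$. This can fail only if $d=p=1$, a case we treat at the end of this step. Comparing (4) in the two models gives a unique $k$-face $F'$ with
$$c_F(\zeta)\int_F\rho\,\psi(\Phi)=c_{F'}(\zeta)\int_{F'}\rho'\,\psi(\Phi')\qquad\text{for all }\psi.\tag{5}$$
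Both densities are positive, so comparing supports gives $\Phi(F)=\Phi'(F')$.

By symmetry, $F\mapsto F'$ is a bijection. Define $\Psi=(\Phi'|_{F'})^{-1}\circ\Phi$ on $F$. This affine bijection onto $F'$ sends each subface of $F$ to a face with the same image, which by (G3) is its partner. So $\Psi$ is well defined on the union of the faces of dimension at most two. It preserves incidence and the coordinate $t$.

If $d=p=1$, then $m\ge2$ and the 2-faces are the cells. Here $n=2<N$, so the support of the observed measure $\Phi_\#(\rho\,dw)$ is the union of their two-dimensional images. Fix a vertex $x$. The plane spanned by the images of two non-opposite edges at $x$ carries the image of a cell. We must check that the opposite pairs of the two models correspond. The case $k\le1$ of (5) matches the four edges at $x$ and shows that the numerators in (4) are proportional. So the two vectors $\Delta'$ are parallel to $\Delta_a$ and $\Delta_b$, where $S=\{a,b\}$. If the pairings differed, $\Delta_a$ would lie in the span of one vector $\phi_a^\pm$ and one vector $\phi_b^\pm$. This would give a nonzero combination of $E_a^+$, $E_a^-$ and $E_b^\pm$ annihilated by $t_1$ and two outputs. After freezing the corresponding sign of $b$, only $a$ carries an offset, so this contradicts (G1) with $r=1$. The pairings therefore agree.

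It remains in this case to match the cells on the two sides of an edge $G$, with zero neuron $a$. Modulo the direction of $\Phi(G)$, the two edges leaving either endpoint of $G$ sideways have image directions $\phi_a^+$ and $-\phi_a^-$. These are linearly independent, by the same instance of (G1). Edges on the same side of $G$ therefore correspond to edges on the same side of $G'$. Following the boundary of a cell $F$, we find a cell $F'$ whose edges are the partners of those of $F$. Taking convex hulls gives $\Phi(F)=\Phi'(F')$, and $\Psi$ is defined as before.

*Step 2: $\Psi$ extends affinely to each cell.* Since $\Psi$ preserves incidence, it preserves opposite pairs of edges. Let $x$ be a vertex of a cell $P$. The $n$ edges of $P$ at $x$ are mapped to the $n$ edges of a cell $P'_x$ at $x'=\Psi(x)$. Let $\Psi_{P,x}$ be the invertible affine map of $\mathbb R^n$ that agrees with $\Psi$ on these edges. It agrees with $\Psi$ on all 2-faces of $P$ through $x$.

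Let $\tilde x$ be a vertex of $P$ adjacent to $x$. Every edge of $P$ at $\tilde x$ lies in a 2-face of $P$ containing the edge $x\tilde x$. Hence $\Psi_{P,\tilde x}=\Psi_{P,x}$. The cells $P'_x$ and $P'_{\tilde x}$ then have the same tangent cone along the edge $x'\tilde x'$, so they coincide.

By connectedness, we obtain one affine map $\Psi_P$ and one cell $P'$. Taking the convex hull of the edges gives $\Psi_P(P)\subset P'$, and intersecting the vertex cones gives the reverse inclusion. Also $\Phi'\circ\Psi_P=\Phi$ on $P$, since both sides are affine and agree on the edges at $x$.

*Step 3: last neurons correspond to last neurons.* At a vertex $x$, use the opposite pairs of edges to identify the zero sets at $x$ and $x'$. Then $\Pi_b=\Pi'_b$ for all $b$. Let $a$ be last for $f$. By Lemma 4, $\Delta_a$ is a nonzero vertical vector in $\Pi_a'$. If $p\ge2$, Lemma 4(3) shows that $a$ is last for $f'$.

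If $p=1$, then $m\ge2$. By (5), $c_x(\zeta)$ and $c_{x'}(\zeta)$ are proportional as rational functions of $\zeta$. Their denominators in (4) are proportional because the edges match. By unique factorization, $\Delta_a$ is parallel to $\Delta'_b\in\Pi_b$ for some $b$. Lemma 4(4) forces $b=a$. So $\Delta'_a$ is vertical, and again $a$ is last for $f'$.

In either case, the two edges of $a$ are collinear in both models. The input $t_1$ is an affine coordinate on both lines and is preserved by $\Psi$. Thus $\Psi$ is affine on the union of the two edges. If two cells $P,Q$ at $x$ differ only in the sign of $a$, they share their other $n-1$ edges, and so
$$\Psi_P=\Psi_Q.\tag{6}$$

*Step 4: all the maps $\Psi_P$ coincide.* Call the cells defined by the first $l$ hidden layers *$l$-regions*. The only $0$-region is $\mathbb R^n$. We show by downward induction that $\Psi_P$ depends only on the $l$-region containing $P$. This is trivial for $l=L$.

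Assume it for some $l\ge1$. Take two $l$-regions that share a facet inside one $(l-1)$-region. The facet belongs to a neuron $a$ of layer $l$, and it has a vertex $x$. At $x$, $n$ neurons of the first $l$ layers vanish, so by (G2) no other neuron does. Hence $a$ is last at $x$, and (6) shows that the two regions carry the same map. The $l$-regions inside a convex $(l-1)$-region are connected through facets, which completes the induction.

The common map preserves $t$. So there are an invertible matrix $R$, a matrix $B$ and a vector $c$ with
$$\Psi(u,t)=(Ru+Bt+c,\,t),\qquad f'(Ru+Bt+c,\,t)=f(u,t).$$

*Step 5: the densities agree on low-dimensional flats.* Put $\tilde\rho(u,t)=|\det R|\,\rho'(Ru+Bt+c)$. After the change of variables $\Psi$, observational equivalence says that $I(s)\equiv0$ for the network $f$ and the admissible function $\omega=\rho-\tilde\rho$. By Lemmas 5 and 4(1), $\omega$ vanishes on every face of dimension less than $\min(n,N)$.

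A *first-layer flat* is the common zero set of some first-layer neurons. It is a union of faces. Therefore
$$\rho=\tilde\rho\quad\text{on every first-layer flat of dimension less than }\min(n,N).\tag{7}$$
It remains to show that $B=0$ and that $\rho=\tilde\rho$ everywhere. We can then take $g(u)=Ru+c$.

*Step 6: case (A).* By (G1), each set $S$ of $p$ first-layer neurons defines a $d$-dimensional flat that is the graph of an affine map $u\mapsto t_S(u)$. By (7),
$$\rho(u)=|\det R|\,\rho'(M_Su),\qquad M_Su:=Ru+B\,t_S(u)+c.$$
For small $\eta>0$, the set $\Omega=\{\rho\ge\eta\}$ is compact with nonempty interior. It is the preimage under $M_S$ of $\Omega'=\{|\det R|\rho'\ge\eta\}$. So $M_S$ is invertible and maps the centroid $\bar u$ of $\Omega$ to the centroid of $\Omega'$. Thus $B\,t_S(\bar u)$ does not depend on $S$.

In the slice $u=\bar u$, any $p$ first-layer hyperplanes have independent normals. By (G2), the first-layer hyperplanes do not all pass through one point. Hence some $p+1$ of them bound a nondegenerate simplex, whose vertices have the form $t_S(\bar u)$. This forces $B=0$, and then $\rho=\tilde\rho$.

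*Step 7: case (B).* We may assume $d\ge2$, since otherwise (A) applies. By (7), the function $H=\log\rho-\log\tilde\rho$ vanishes on all first-layer 2-flats. By independence,
$$H(w)=\sum_{j=1}^rH_j(\lambda_j(w)),\qquad r\le2d,$$
with smooth functions $H_j$ and pairwise non-proportional linear forms $\lambda_j$. Each $\lambda_j$ is the linear part of an exogenous coordinate of one of the two models. Since $\Psi$ maps edges to edges, Lemma 4(1) shows that $\lambda_j$ is constant on no edge. So $\lambda_j$ and any $n-1$ first-layer gradients form a basis.

Fix $j$ and start with $V=\ker\lambda_j$, on which none of the other forms vanishes identically. While $\dim V\ge2$, the unused first-layer gradients cut out distinct hyperplanes of $V$. There are at least $2d>r-1$ of them, so we can replace $V$ by one on which still none of the other forms vanishes identically.

After $n-2$ steps, the chosen neurons define a 2-flat. On it, all the forms are nonzero and none of the others is proportional to $\lambda_j$. For each $i\ne j$, differentiate the identity $H=0$ along a direction in this flat that annihilates $\lambda_i$. This removes every term except the $j$-th and gives $H_j^{(r-1)}\equiv0$.

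As $j$ was arbitrary, $H$ is a polynomial of degree less than $2d$. For $k\ge2$, each first-layer $(k+1)$-flat contains more than $2d$ distinct first-layer $k$-flats. By induction on $k$, $H$ vanishes on $\mathbb R^n$. So $\rho(u)=|\det R|\rho'(Ru+Bt+c)$ for all $u,t$. A probability density is invariant under no nonzero translation, and hence $B=0$. ∎

Theorem 6 does not contradict the rotation counterexample of Nasr-Esfahany and Kıcıman (2023). It shows that, under (A) or (B), a rotated mechanism with different counterfactuals cannot be a generic network.

### 5.4 Dependent Exogenous Variables Above the Threshold, An Impossibility Result

The dimension bound in (A) cannot be raised by more than one. The counterexample below leaves the mechanism unchanged.

**Theorem 7.** Let $f$ be a generic network with $d>m+p$, and let $\rho$ be any regular density. There is a regular density $\rho'$ such that $(f,\rho)$ and $(f,\rho')$ have the same observational distribution but give different laws to $(Y_t,Y_{t^*})$ for some $t,t^*$.

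**Proof.** The common zero set of $p+1$ frozen neurons has dimension $d-1$. So we can choose $u_0$ such that $\{u_0\}\times\mathbb R^p$ meets none of these sets. The maximum of the absolute values of finitely many affine functions attains its infimum. Hence there is $\eta>0$ such that, for every $t$, at most $p$ neurons satisfy $|z_a(u_0,t)|<\eta$.

Neurons are Lipschitz, so there is a ball $\Omega$ around $u_0$ on which, for every $t$, at most $p$ neurons change sign. As in (2), the restriction of $f(\cdot,t)$ to $\Omega$ is a function of the frozen values of these neurons and of the $m$ outputs. It therefore factors through one of finitely many linear maps $\Lambda_1,\dots,\Lambda_J$, each of rank at most $N$.

Next we find a map of larger rank that counterfactuals reveal. Take a set $S$ of $p$ first-layer neurons $z_a=\nu_a\cdot u+\kappa_a(t)$. Near $(u_0,t_S(u_0))$,
$$f(u,t)=Au+b(t)+\sum_{a\in S}v_a\big(\nu_a\cdot u+\kappa_a(t)\big)_+ .\tag{8}$$
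By (G1), each $v_a$ is nonzero, the $\kappa_a$ are affine coordinates on $\mathbb R^p$, and the rows of $A$ together with the $\nu_a$ span a space of dimension $N<d$.

Consider the matrices $\partial_uf(u_0,t)$ at the values of $t$ where no neuron vanishes. Applying (8) to every choice of $S$ shows that their rows span all the first-layer vectors $\nu_a$, and hence span $\mathbb R^d$. Fix $S$. For some such value $t^*$, with $A^*=\partial_uf(u_0,t^*)$, the map
$$\Lambda u=\big(Au,\ (\nu_a\cdot u)_{a\in S},\ A^*u\big)$$
has rank greater than $N$. Shrink $\Omega$ so that $f(\cdot,t^*)$ is affine on it and (8) holds on $\Omega\times O$, for an open set $O$ containing $t_S(\overline\Omega)$.

Comparing ranks, we can choose $e_j\in\ker\Lambda_j\setminus\ker\Lambda$ for each $j$. Let $\chi\ge0$ be a nonzero bump function supported in $\Omega$, and put
$$\delta=\partial_{e_1}\cdots\partial_{e_J}\chi,\qquad \rho'=\rho+\varepsilon\delta .$$
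For small $\varepsilon>0$, $\rho'$ is a regular density. Each $\Lambda_j$ pushes $\delta$ forward to zero, so every $Y_t$ has the same law in the two models. The pushforward $\Lambda_\#\delta$ is not zero, since its Fourier transform is a nonzero polynomial times a continuous function that is nonzero at the origin.

Suppose that the laws of $(Y_t,Y_{t^*})$ agreed for all $t\in O$. Then for all $\xi,\xi^*\in\mathbb R^m$ and $t\in O$,
$$\int\exp\big(i\xi\cdot(f(u,t)-b(t))+i\xi^*\cdot A^*u\big)\,\delta(u)\,du=0 .$$
Apply $\prod_{a\in S}\partial_{\kappa_a}(\partial_{\kappa_a}-i\xi\cdot v_a)$. Whenever all $\xi\cdot v_a\neq0$, identity (1) gives
$$\int e^{i\xi\cdot Au+i\xi^*\cdot A^*u}\prod_{a\in S}\delta_0(\nu_a\cdot u+\kappa_a)\,\delta(u)\,du=0$$
as a distribution in $\kappa$ on $\kappa(O)$, a set that contains its support. By continuity this holds for all $\xi$. So $\Lambda_\#\delta=0$, a contradiction. ∎

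## 6 Discrete Treatments

In many applications the treatment is binary and the continuous parents are covariates. Let the network have a further input $D$ with values in a finite set $\mathcal D$. Suppose that $(T,D)$ is independent of $U$ and has support $\mathbb R^p\times\mathcal D$. Fixing $D$ only shifts the first-layer biases, so almost every network is generic for every value of $D$.

**Corollary 8.** Let $p\ge2$, and let two observationally equivalent models satisfy the assumptions of Theorem 6, including (A) or (B), for each value of $D$. Then the same map $g$ works for all values of $D$. In particular, counterfactuals that change $D$ are identified.

**Proof.** First, the only hyperplanes covered by facets are those of the first layer. Indeed, any other such hyperplane meets the hyperplane of some first-layer neuron $a$ in codimension two. Near a general point of the intersection, it lies in the zero set of a deeper neuron $b$. But there $z_b=z_b^\epsilon+\gamma_{ba}(z_a)_+$ with $\gamma_{ba}\ne0$ by (G1), so this zero set is bent.

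For each $j\in\mathcal D$, Theorem 6 gives a map $g_j(u)=R_ju+c_j$. The map $(u,t)\mapsto(g_j(u),t)$ sends cells to cells, and so it matches the first-layer hyperplanes of the two networks. Write $(\nu_a,\tau_a)$ for the weights of a first-layer neuron on $(u,t)$. Matched neurons $a,a'$ satisfy
$$(R_j^\top\nu'_{a'},\ \tau'_{a'})=\mu\,(\nu_a,\tau_a)$$
for a scalar $\mu\neq0$. By (G1), the vectors $\tau_a$ are pairwise non-parallel, and so are the $\tau'_{a'}$. So neither $a'$ nor $\mu$ depends on $j$. The $\nu'_{a'}$ span $\mathbb R^d$, so $R_j$ does not depend on $j$. Neither does $c_j$, since $R_jU+c_j$ has density $\rho'$ for every $j$. ∎

## 7 Concluding Remarks

For generic leaky ReLU mechanisms with an unknown exogenous density, counterfactual identifiability is governed by how the exogenous dimension compares with the number $m+p$ of observed continuous variables. It holds below this number and fails above it. Independence of the exogenous coordinates restores it in every dimension.

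Our results do not settle the boundary case $d=m+p$ with dependent coordinates, the case $m=p=1$, or parents with bounded support. Genericity of a learned network can be checked from its parameters, but we do not claim that training enforces it. Finally, these are statements about exact distributions. Generic networks approximate every continuous mechanism on compact sets, so error bounds from finite samples will require limits on network size and a quantitative form of genericity.
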